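\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\St}{\mathcal{T}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\KSD}{\mathsf{KSD}}
\newcommand{\Hent}{\mathsf{H}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\dd}{\mathsf{d}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Cancelling the Self-Interaction Term in Finite-Particle Rates\\ for Stein Variational Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

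\begin{abstract}
We prove new finite-particle rates in Kernelized Stein Discrepancy ($\KSD$) for unmodified Stein Variational Gradient Descent (SVGD) on $\R^d$, both in continuous time and with a small constant step-size. The joint entropy bound of \citet{bbg} contains a self-interaction term which limits the rate to $N^{-1/2}$. We show that this term comes almost entirely from volume contraction in a few directions of configuration space, and that this contraction can be cancelled. For smooth dissipative potentials and Mat\'ern kernels of Sobolev order $s$, the time-averaged $\KSD$ is $O(N^{-2/3+\gamma})$ when the initial joint relative entropy is $O(N)$, where $\gamma=(d+2)/(2s-d-6)$. From a warm start it is $O(N^{-1+2\gamma})$, and the last iterate achieves $O(N^{-1+4\gamma})$. A lower bound of $N^{-1}$, up to logarithms, shows that the warm-start exponents become optimal as $s\to\infty$.
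\end{abstract}

\section{Introduction}

Stein Variational Gradient Descent \citep{liuwang} approximates a density $\pi\propto\exp(-V)$ on $\R^d$ by the empirical measure $\mu_x=N^{-1}\sum_i\delta_{x_i}$ of a configuration $x=(x_1,\dots,x_N)$. A positive-definite kernel $\kk$ assigns to each configuration the velocity field
\[
\phi_x(z)=\frac1N\sum_{j=1}^N\big[\nabla_2\kk(z,x_j)-\kk(z,x_j)\nabla V(x_j)\big].
\]
With step-size $\eta>0$, the algorithm is
\begin{equation}\label{eq:DT}
x(n+1)=F(x(n)),\qquad F(x)_i=x_i+\eta\,\phi_x(x_i),
\end{equation}
and its continuous-time version is
\begin{equation}\label{eq:CT}
\dot x_i(t)=\phi_{x(t)}(x_i(t)).
\end{equation}
We write $\mu^N_n$ and $\mu^N(t)$ for the corresponding empirical measures. Only the initial configuration is random. Its law is $p^N_0$, and we put $\Hent_N=\KL(p^N_0\|\pi^{\otimes N})$.

The main theorem of \citet{bbg} gives, for \eqref{eq:CT},
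\begin{equation}\label{eq:BBG}
\frac1T\int_0^T\E\big[\KSD^2(\mu^N(t)\|\pi)\big]\dd t\le\frac{\Hent_N}{NT}+\frac{\sup_zC^*(z)}{N},
\end{equation}
where $C^*(z)=\nabla_2\kk(z,z)\cdot\nabla V(z)+\kk(z,z)\Delta V(z)-\Delta_2\kk(z,z)$. The resulting $\KSD$ rate $N^{-1/2}$ is that of independent samples, and Remark 2 of that paper suggests on this basis that it is optimal. We show that for smooth Mat\'ern kernels SVGD does polynomially better.

\textbf{Challenges in going beyond $N^{-1/2}$: }
The last term of \eqref{eq:BBG} is not reduced by a longer run or a better initialization. It comes from an exact identity: relative to $\pi^{\otimes N}$, the flow \eqref{eq:CT} has divergence $N\,\KSD^2(\mu_x\|\pi)-\mu_x(C^*)$. If $\KSD^2$ stays well below $1/N$, the flow therefore contracts volume at a rate of order one, and the joint relative entropy grows linearly in time. The proof of \eqref{eq:BBG} uses only that this entropy is non-negative. An improvement has to identify where the lost volume goes, for a system that has no noise and is in general not a gradient flow.

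\textbf{Our contributions: }
Our starting point is that $\pi(C^*)$ is the trace of the operator $A$ describing the linearization of SVGD at $\pi$. A few eigenvalues of $A$ carry nearly all of this trace. We show that a set of trajectories with small $\KSD$ becomes thin in the corresponding directions, so that thickening it slightly restores nearly all of the lost volume. The thickening takes place only in the proof, and the algorithm is never perturbed.

Theorem \ref{thm:CT} replaces the last term of \eqref{eq:BBG} by $(NT)^{-1}+T^2N^{-4}$, up to a power of $N$ whose exponent vanishes as the kernel becomes smoother. Theorem \ref{thm:DT} proves the same bound for \eqref{eq:DT} with any step-size $\eta\le(\log N)^{-3}$, and adds an exponential moment bound. Section \ref{sec:last} treats the last iterate and gives a lower bound. The resulting rates for the expected $\KSD$ are as follows.
\begin{center}
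\begin{tabular}{lcc}
\hline
 & from \eqref{eq:BBG} & this paper\\ \hline
$\Hent_N=O(N)$, time average & $N^{-1/2}$ & $N^{-2/3+\gamma}$\\
$\Hent_N\le N^{3\gamma}$, time average & $N^{-1/2}$ & $N^{-1+2\gamma}$\\
$\Hent_N\le N^{3\gamma}$, last iterate & none & $N^{-1+4\gamma}$\\ \hline
\end{tabular}
\end{center}

\textbf{Past works: }
Non-asymptotic mean-field bounds were given by \citet{korba}. The first finite-particle rate, of order $(\log\log N)^{-1/2}$, is due to \citet{shi}. The work closest to ours is \citet{bbg}, and our Jacobian estimate is a discrete-time form of their entropy identity. \citet{liu26} weaken the discrete-time assumptions of that paper and reach $N^{-1/2}$ in $N^2$ iterations. \citet{bbk} use \eqref{eq:BBG} to prove propagation of chaos uniformly in the averaging horizon. There are also finite-particle results for regularized SVGD \citep{he}, for SVGD with Langevin noise \citep{bk}, and for singular or target-adapted kernels \citep{teolisa,teolisb}. Behavior near equilibrium is studied by \citet{carrillo} and \citet{chizat}. Other procedures, such as kernel thinning \citep{dwivedi} and stationary MMD points \citep{chen}, are known to integrate more accurately than independent samples.

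We borrow several tools. The linearization at $\pi$ is studied, as a Hessian, by \citet{duncan}. Deriving an invariant cone from a spectral gap is the basic device in the theory of inertial manifolds \citep{fst,mps}, and Lemma \ref{lem:block} is in the spirit of the volume lemma of \citet{bowen}. Controlling test functions by the $\KSD$ through smoothing and the Stein equation follows \citet{gorham}.

\textbf{Notation: }
The letters $x,y$ denote configurations and $z$ a point of $\R^d$. We set $|x|_\infty=\max_i|x_i|$, $\X_r=\{x:|x|_\infty\le r\}$, $\Pi=\pi^{\otimes N}$ and $R=(\log N)^2$. The closed ball of radius $r$ about $0$ in $\R^d$ is $B_r$, and $\mu(g)=\int g\,\dd\mu$. The positive constants $c,C,N_0$ depend only on $d$ and the data in Assumption \ref{ass}. We write $u\lesssim v$ for $u\le C(\log N)^Cv$.

\section{Continuous-time Finite-Particle Rates in the KSD Metric}

Let $\HH$ be the space of vector fields whose components lie in the reproducing kernel Hilbert space of $\kk$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. With the Langevin--Stein operator $\St\psi=\nabla\cdot\psi-\nabla V\cdot\psi$, define
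\[
\KSD(\mu\|\pi)=\sup\{\mu(\St\psi):\psi\in\HH,\ \|\psi\|\le1\}.
\]
By the reproducing property,
\begin{equation}\label{eq:rep}
\langle\phi_x,\psi\rangle=\mu_x(\St\psi),\qquad \kappa(x):=\KSD(\mu_x\|\pi)=\|\phi_x\|.
\end{equation}

\begin{assumption}\label{ass}
The kernel, the potential and the initial law satisfy the following.
\begin{itemize}
\item[(a)] \emph{Kernel:} $\kk(z,z')=\Psi(z-z')$, where $\Psi(z)\propto|z/\varsigma|^\nu K_\nu(|z/\varsigma|)$ is the Mat\'ern function with bandwidth $\varsigma>0$ and $\Psi(0)=1$. The order $s=\nu+d/2$ is an integer with $s\ge4d+10$.
\item[(b)] \emph{Potential:} $V$ is smooth, each of its derivatives of order at least two is bounded, and $z\cdot\nabla V(z)\ge\alpha|z|^2-\alpha'$ for some $\alpha,\alpha'>0$.
\item[(c)] \emph{Initial tails:} $\sup_N\max_{i\le N}\E\exp(\alpha''|x_i(0)|)<\infty$ for some $\alpha''>0$.
\end{itemize}
\end{assumption}

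Our rates are expressed through the exponent
\[
\gamma=\frac{d+2}{2s-d-6}\le\frac17.
\]

\begin{theorem}\label{thm:CT}
Under Assumption \ref{ass}, for all $N\ge N_0$ and $T>0$ the dynamics \eqref{eq:CT} satisfies
\begin{equation}\label{eq:main}
\frac1T\int_0^T\E\big[\KSD^2(\mu^N(t)\|\pi)\big]\dd t\le\frac{2\Hent_N+3N^{3\gamma}}{NT}+\frac{3T^2}{N^{4-6\gamma}}.
\end{equation}
In particular, let $\bar\Hent\ge\max(\Hent_N,N^{3\gamma})$, $T=N^{1-2\gamma}\bar\Hent^{1/3}$ and $\mu^N_{av}=T^{-1}\int_0^T\mu^N(t)\dd t$. Then
\begin{equation}\label{eq:opt}
\big(\E[\KSD(\mu^N_{av}\|\pi)]\big)^2\le\frac1T\int_0^T\E\big[\KSD^2(\mu^N(t)\|\pi)\big]\dd t\le\frac{8\,\bar\Hent^{2/3}}{N^{2-2\gamma}}.
\end{equation}
The right side is $O(N^{-4/3+2\gamma})$ for $\bar\Hent=O(N)$, and it equals $8N^{-2+4\gamma}$ for $\bar\Hent=N^{3\gamma}$.
\end{theorem}

\begin{remark}[Examples]
Condition (b) covers Gaussians, finite Gaussian mixtures with a common covariance, and logistic regression posteriors with a Gaussian prior. If $p^N_0=\mu_\circ^{\otimes N}$, then $\Hent_N=N\,\KL(\mu_\circ\|\pi)$. Any fixed non-degenerate Gaussian $\mu_\circ$ thus gives the $\KSD$ rate $N^{-2/3+\gamma}$, which improves polynomially on $N^{-1/2}$ for every admissible $s$. The rate $N^{-1+2\gamma}$ holds once $\KL(\mu_\circ\|\pi)\le N^{-1+3\gamma}$, as when SVGD post-processes the output of independent, well-mixed Markov chains.
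\end{remark}

\begin{remark}[Optimality and scope]
By Proposition \ref{prop:lower}, no $\KSD$ exponent larger than $1$ is possible for $\mu^N(t)$. When $\Hent_N$ is of order $N$, we do not close the gap between the exponents $2/3$ and $1$. Our hypotheses are stronger than those behind \eqref{eq:BBG}: they exclude the Gaussian kernel, and we do not track how the constants depend on $d$. For $T\gg N^{3/2-3\gamma}$, the bound \eqref{eq:BBG} is smaller than \eqref{eq:main}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:CT}]
We pass to the limit in Theorem \ref{thm:DT} below, whose proof does not use the present theorem. Fix $N$ and $T$, and take $\eta=T/n$ with $n\to\infty$. By Lemma \ref{lem:conf}, the iterates \eqref{eq:DT} stay in $\X_r$ with $r=\max(R,|x(0)|_\infty)$. The vector field is Lipschitz on this compact convex set. Hence the Euler polygons converge uniformly on $[0,T]$ to the solution of \eqref{eq:CT}, which in particular exists for all time. Fatou's lemma turns \eqref{eq:DTmain} into \eqref{eq:main}. The first inequality in \eqref{eq:opt} follows from the convexity of $\KSD(\cdot\|\pi)$ and Jensen's inequality, and the second by substituting $T$.
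\end{proof}

\section{Discrete-time Finite-Particle Rates in the KSD Metric}

For $n\ge1$ and $T=\eta n$, set
\[
S_n(x)=N\eta\sum_{k=0}^{n-1}\kappa(F^kx)^2,\qquad \mathcal E(T)=N^{3\gamma}+N^{6\gamma}(T/N)^3 .
\]

\begin{theorem}\label{thm:DT}
Under Assumption \ref{ass}, for all $N\ge N_0$, $0<\eta\le(\log N)^{-3}$ and $n\ge1$,
\begin{equation}\label{eq:exp}
\int_{\X_R}\exp\big(S_n/2\big)\,\dd\Pi\le\exp\mathcal E(T).
\end{equation}
Consequently,
\begin{equation}\label{eq:DTmain}
\frac1n\sum_{k=0}^{n-1}\E\big[\KSD^2(\mu^N_k\|\pi)\big]\le\frac{2\Hent_N+3N^{3\gamma}}{NT}+\frac{3T^2}{N^{4-6\gamma}}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:DT}. When $\Hent_N=O(N)$, an average squared $\KSD$ of order $N^{-4/3+2\gamma}$ is reached after $O(N^{4/3-2\gamma}\log^3N)$ iterations.

\begin{remark}[Outline of the proof]
Ignore factors $N^{O(\gamma)}$. We cut $[0,T]$ into $J\approx T/N$ blocks and group the initial configurations by the contribution $a_j$ of each block to $S_n$. During block $j$, the volume of a group is multiplied by about $\exp(a_j)$ and by the contraction due to $A$. Passing to a neighborhood of radius $\rho$ undoes this contraction at a cost of only $\log(1/\rho)$ in the exponent. The added points must follow the true trajectories until time $T$, which requires $\log(1/\rho)\approx\sum_j\sqrt{1+a_j}$. The total cost $J\sum_j\sqrt{1+a_j}$ is at most a small multiple of $\sum_ja_j$ plus $O(J^3)$. Since $\Pi$ has mass one, groups with $\sum_ja_j\gg J^3$ must have exponentially small volume.
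\end{remark}

\section{The Last Iterate and a Lower Bound}\label{sec:last}

From a warm start, time averaging can be dropped.

\begin{proposition}\label{prop:last}
Let Assumption \ref{ass} hold, $N\ge N_0$ and $N^{1-\gamma}\le T\le2N^{1-\gamma}$. Then
\[
\E\big[\KSD(\mu^N(T)\|\pi)\big]\le C\,\frac{\Hent_N+N^{3\gamma}}{N^{1-\gamma}}.
\]
The same bound holds for $\mu^N_n$ when $\eta\le(\log N)^{-3}$ and $\eta n=T$.
\end{proposition}

The next bound reflects that atoms of mass $1/N$ cannot reproduce the tails of $\pi$.

\begin{proposition}\label{prop:lower}
Let Assumption \ref{ass} hold and $N\ge N_0$. Every $x\in\X_{2R}$ satisfies $\kappa(x)\ge N^{-1}(\log N)^{-C}$. With probability at least $1-N^{-4}$, this bound holds at all times along \eqref{eq:CT}, and along \eqref{eq:DT} with $\eta\le(\log N)^{-3}$.
\end{proposition}

These propositions are proved in Appendices \ref{app:last} and \ref{app:lower}.

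\appendix
\section{Proofs}

Throughout, Assumption \ref{ass} holds, $N$ is large, $\eta\le(\log N)^{-3}$ and $\X=\X_{2R}$. In particular $\eta R$ is as small as we wish. No constant depends on $\eta$. We set
\[
p=\frac{d}{2s-2},\qquad q=\frac{2}{2s-d-6},\qquad M=N^q,
\]
and note that $p+q<\gamma$. We will use the function $h$ and the metric $D$ given by
\[
h(x)=M\kappa(x)+\frac1N,\qquad D(x,y)=\|\phi_x-\phi_y\|+\frac{|x-y|_\infty}{N}.
\]

\subsection{Preliminary estimates}

The Fourier transform of $\Psi$ is a multiple of $(1+\varsigma^2|\cdot|^2)^{-s}$. Hence $\HH$ is the Sobolev space $H^s(\R^d;\R^d)$, with an equivalent norm \citep[Corollary 10.13]{wendland}. The identity $(r^\nu K_\nu)'=-r^\nu K_{\nu-1}$, the inequality $K_{\nu-1}\le K_\nu$ and the decay of $K_\nu$ give
\[
0<\Psi\le1,\qquad|\nabla\Psi|\le C\Psi,\qquad\Psi(z)\le Ce^{-c|z|}.
\]
Condition (b) gives $\pi(z)\le Ce^{-c|z|^2}$. By Sobolev embedding,
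\begin{equation}\label{eq:basic}
\|\psi\|_{C^3}\le C\|\psi\|,\qquad|\nabla^j\St\psi(z)|\le C(1+|z|)\|\psi\|\quad(j=0,1,2).
\end{equation}
Thus $\kappa(x)\le C(1+|x|_\infty)$. Moreover $x\mapsto\phi_x$ has a derivative $\dd\phi_x:(\R^{dN},|\cdot|_\infty)\to\HH$, which on $\X_{3R}$ is bounded by $CR$ and is $CR$-Lipschitz.

\begin{lemma}\label{lem:conf}
$F(\X_r)\subset\X_r$ for every $r\ge R$.
\end{lemma}

\begin{proof}
Let $x\in\X_r$, $\Psi_{ij}=\Psi(x_i-x_j)$ and $w_i=N^{-1}\sum_j\Psi_{ij}\in[1/N,1]$. Then $|\phi_x(x_i)|\le Crw_i$, which settles the case $|x_i|\le r/2$.

Suppose $|x_i|>r/2$, and put $t_j=x_i\cdot[\nabla_2\kk(x_i,x_j)-\Psi_{ij}\nabla V(x_j)]$. If $|x_j-x_i|\le c_0r$ with $c_0$ a small constant, then
\[
t_j\le\Psi_{ij}\big(Cr-\alpha r^2/4+\alpha'+Cc_0r^2\big)\le-\alpha r^2\Psi_{ij}/8.
\]
For the other indices, $\Psi_{ij}\le Ce^{-cR}\le N^{-2}$ and $t_j\le Cr^2N^{-2}$. Averaging over $j$ gives
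\[
x_i\cdot\phi_x(x_i)\le-\alpha r^2w_i/8+Cr^2N^{-2}\le-\alpha r^2w_i/16 .
\]
Therefore $|F(x)_i|^2\le|x_i|^2-\eta\alpha r^2w_i/8+C\eta^2r^2w_i^2\le|x_i|^2$.
\end{proof}

Fix a smooth cutoff $0\le\chi\le1$ which equals $1$ near $B_{2R}$ and is supported in $B_{3R}$, with derivatives bounded uniformly in $N$.

\begin{lemma}\label{lem:stein}
(a) For each $g\in H^{s-1}(\R^d)$ there is $\zeta\in\HH$ with $\St\zeta=g-\pi(g)$ on $B_{2R}$ and $\|\zeta\|\lesssim\|g\|_{H^{s-1}}$.

(b) For $x,y\in\X$ and $g\in H^{s-2}_{loc}\cap L^1(\pi)$,
\begin{align}
|\mu_x(g)-\pi(g)|&\lesssim h(x)\,\|\chi g\|_{H^{s-2}}+\pi\big((1-\chi)|g|\big),\label{eq:one}\\
|\mu_x(g)-\mu_y(g)|&\lesssim M\,D(x,y)\,\|\chi g\|_{H^{s-2}}.\label{eq:two}
\end{align}
\end{lemma}

\begin{proof}
(a) Let $P_t$ be the semigroup of the Langevin generator $\mathcal L=\Delta-\nabla V\cdot\nabla$. It has a positive continuous transition density, so compact sets are petite for its skeleton chains. The function $W=1+|z|^2$ satisfies $\mathcal LW\le-2\alpha W+C$. Under these two conditions, Theorem 6.1 of \citet{meyn} gives $|P_tg-\pi(g)|\le Ce^{-ct}W\|g\|_\infty$. Hence $u=-\int_0^\infty(P_tg-\pi(g))\dd t$ satisfies $|u|\le CW\|g\|_{H^{s-1}}$ and solves $\mathcal Lu=g-\pi(g)$ in distributions.

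Rescale a ball of radius $2/R$ centered in $B_{3R}$ to radius $2$. The rescaled drift is bounded, together with each of its derivatives, uniformly in $R$. The interior elliptic estimate then bounds the $H^{s+1}$ norm of the rescaled solution on the unit ball by its $L^2$ norm and the $H^{s-1}$ norm of the right side on the larger ball, with a uniform constant. Undoing the scaling and summing over $O(R^{2d})$ balls gives $\|u\|_{H^{s+1}(B_{3R})}\le CR^C\|g\|_{H^{s-1}}$. Take $\zeta=\chi\nabla u$.

(b) Write $\chi g=g_1+g_2$, where $g_1$ is the Fourier truncation of $\chi g$ to frequencies of modulus at most $M$. Then $\|g_1\|_{H^{s-1}}\le CM\|\chi g\|_{H^{s-2}}$. By Cauchy--Schwarz in Fourier space,
\[
\|g_2\|_{C^1}\le CM^{-(s-3-d/2)}\|\chi g\|_{H^{s-2}}=CN^{-1}\|\chi g\|_{H^{s-2}} .
\]
Part (a) applied to $g_1$, together with \eqref{eq:rep}, gives $\mu_x(g_1)-\pi(g_1)=\langle\phi_x,\zeta\rangle$ for all $x\in\X$. Since $\mu_x(g)=\mu_x(\chi g)$ on $\X$, both bounds follow.
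\end{proof}

For $z\in\R^d$, define an operator $a_z$ on $\HH$ by $\langle a_z\psi,\psi'\rangle=-\psi(z)\cdot\nabla\St\psi'(z)$. It has rank at most $d$ and norm at most $C(1+|z|)$. Summing over an orthonormal basis and using the reproducing property, we get
\[
\tr a_z=-\nabla_{z'}\cdot\big[\nabla_2\kk(z,z')-\kk(z,z')\nabla V(z')\big]_{z'=z}=C^*(z)=\Delta V(z)-\Delta\Psi(0).
\]
Let $E_x\psi=(\psi(x_i))_{i\le N}$, and define the trace class operators
\[
A_x=\int a_z\,\mu_x(\dd z)=-\dd\phi_x\,E_x,\qquad A=\int a_z\,\pi(\dd z).
\]
Integration by parts gives $\langle A\psi,\psi'\rangle=\pi(\St\psi\,\St\psi')$. So $A$ is self-adjoint, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$, and we may assume $\eta\lambda_1\le1/2$.

\begin{lemma}\label{lem:spec}
For $x\in\X$ we have $\|A_x-A\|+|\tr A_x-\tr A|\lesssim h(x)$. Moreover, there is an integer $1\le m_*\le CN^p$ such that $\sum_j\min(\lambda_j,1/N)\le m_*/N$.
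\end{lemma}

\begin{proof}
Apply \eqref{eq:one} to $g=C^*$ and to $g=\psi\cdot\nabla\St\psi'$ with $\|\psi\|=\|\psi'\|=1$. Since $H^{s-2}$ is an algebra, $\|\chi g\|_{H^{s-2}}\lesssim1$ in both cases. Also $\pi((1-\chi)|g|)\le Ce^{-cR^2}\le1/N$. This proves the first claim.

Tile $\R^d$ by unit cubes $I_v$, $v\in\mathbb Z^d$. Then $\langle A\psi,\psi\rangle\le\sum_vw_v\|\psi\|^2_{H^1(I_v)}$ with $w_v=Ce^{-c|v|^2}$. Given $\lambda>0$, divide each $I_v$ with $w_v>\lambda$ into $n_v^d$ equal subcubes, where $n_v=\lceil(w_v/\lambda)^{1/(2s-2)}\rceil$. Require $\psi$ to be $L^2$-orthogonal to polynomials of degree less than $s$ on each subcube. This imposes at most $C\lambda^{-p}\sum_vw_v^p\le C\lambda^{-p}$ linear conditions. Under these conditions the Bramble--Hilbert inequality gives $\|\psi\|^2_{H^1(I_v)}\le Cn_v^{2-2s}\|\psi\|^2_{H^s(I_v)}$ on the divided cubes, and hence $\langle A\psi,\psi\rangle\le C\lambda\|\psi\|^2$. The min-max principle yields $\lambda_j\le Cj^{-1/p}$. Since $p<1$, the second claim follows.
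\end{proof}

\subsection{Proof of Theorem \ref{thm:DT}}\label{app:DT}

We first estimate one step of the algorithm, then one block of steps, and finally chain the blocks. The \emph{$\Pi$-Jacobian} of a map $G$ at $x$ is $\det(\dd G(x))\,\Pi(Gx)/\Pi(x)$, where $\Pi$ also denotes the density. For $\xi\in\HH$ we put $\Theta_\xi y=y+E_y\xi$.

\begin{lemma}\label{lem:step}
There is $L$ with $1\le L\lesssim1$ such that the following hold.
\begin{itemize}
\item[(a)] For $x\in\X$, we have $\kappa(x)\le L$ and $h(Fx)\le h(x)+L\eta h(x)^2$.
\item[(b)] For $x,y\in\X$, put $\delta=\phi_x-\phi_y$ and $r=|x-y|_\infty/N$, and let $\delta',r'$ be the same quantities for $Fx,Fy$. With $\bar h=\max(h(x),h(y))$,
\[
\|\delta'-(I-\eta A)\delta\|+|r'-r|\le L\eta\bar h\,D(x,y).
\]
In particular, $D(Fx,Fy)\le(1+L\eta\bar h)D(x,y)$.
\item[(c)] $F$ is injective on $\X$, and its $\Pi$-Jacobian at $x\in\X$ is at least
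\[
\det(I-\eta A)\exp\big(\tfrac78N\eta\kappa(x)^2-L\eta h(x)\big).
\]
\item[(d)] Let $\|\xi\|,\|\xi'\|\le N^{-3}$. Then $\Theta_\xi$ is a diffeomorphism of $\R^{dN}$. If $x=\Theta_\xi y\in\X$, then the $\Pi$-Jacobian of $\Theta_\xi$ at $y$ is at most $2$, and $D(x,y)\le L\|\xi\|$. With $x'=\Theta_{\xi'}y$,
\[
\|\phi_{x'}-\phi_x+A(\xi'-\xi)\|+|x'-x|_\infty/N\le Lh(x)\|\xi'-\xi\|.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) and (b). Fix a unit vector $\psi'\in\HH$ and put $f=\St\psi'$. For $\|\psi\|\le CR$, define
\[
g_\psi(z)=\frac{f(z+\eta\psi(z))-f(z)}{\eta}=\int_0^1\psi(z)\cdot\nabla f(z+t\eta\psi(z))\,\dd t .
\]
By \eqref{eq:rep}, $\langle\phi_{Fx}-\phi_x,\psi'\rangle=\eta\,\mu_x(g_{\phi_x})$. By \eqref{eq:basic} and $\eta R\le1$, any two such fields satisfy
\begin{equation}\label{eq:taylor}
|g_\psi-g_{\tilde\psi}-(\psi-\tilde\psi)\cdot\nabla f|\le C(\|\psi\|+\|\tilde\psi\|)\|\psi-\tilde\psi\|\qquad\text{on }B_{2R}.
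\end{equation}
Taking $\psi=\phi_x$ and $\tilde\psi=0$, and using Lemma \ref{lem:spec}, we obtain $\|\phi_{Fx}-(I-\eta A)\phi_x\|\lesssim\eta h(x)\kappa(x)$. Since $\|I-\eta A\|\le1$ and $\kappa\le CR$ on $\X$, this proves (a).

When $\|u\|_{H^s}$ is small, composition with $\mathrm{id}+u$ is uniformly bounded on $H^j$ for $0\le j\le s$. For $j=0$ this is a change of variables. The other cases follow by induction from the chain rule, because multiplication by an $H^{s-1}$ function is bounded on $H^j$ for $j\le s-1$. Apply this with $u=t\eta\psi$ to $\chi(\cdot/2)\nabla f$, whose $H^{s-2}$ norm is at most $CR$. It follows that $\|\chi g_\psi\|_{H^{s-2}}\lesssim\|\psi\|$. Now write
\[
\eta^{-1}\langle\delta'-\delta,\psi'\rangle=(\mu_x-\mu_y)(g_{\phi_x})+\mu_y(g_{\phi_x}-g_{\phi_y}).
\]
By \eqref{eq:two}, the first term has modulus $\lesssim M\kappa(x)D(x,y)\le\bar hD(x,y)$. By \eqref{eq:taylor}, the second is within $C\bar h\|\delta\|$ of $-\langle A_y\delta,\psi'\rangle$. Lemma \ref{lem:spec} replaces $A_y$ by $A$ with an error $\lesssim\bar h\|\delta\|$. Finally,
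\[
|r'-r|\le\frac\eta N\max_i|\phi_x(x_i)-\phi_y(y_i)|\le C\eta\Big(\frac{\|\delta\|}N+\kappa(y)r\Big)\le C\eta\bar hD(x,y).
\]
This proves (b).

(c) We have $\dd F(x)=I+\eta\Gamma+\eta E_x\dd\phi_x$, where $\Gamma$ is block diagonal and its blocks are the Jacobian matrices of the field $\phi_x$ at the points $x_i$. The last two terms have $|\cdot|_\infty$-operator norm at most $C\eta R$. So $F-\mathrm{id}$ is a contraction on the convex set $\X$, and $F$ is injective there. By Sylvester's identity,
\[
\det\dd F(x)=\det(I+\eta\Gamma)\det(I-\eta\tilde A),\qquad\tilde A=-\dd\phi_x(I+\eta\Gamma)^{-1}E_x .
\]
A Taylor expansion gives
\[
\log\det(I+\eta\Gamma)+\log\frac{\Pi(Fx)}{\Pi(x)}\ge N\eta\,\mu_x(\St\phi_x)-CN\eta^2\kappa(x)^2\ge\tfrac78N\eta\kappa(x)^2 .
\]
The operator $\tilde A$ is an average of $N$ operators of rank at most $d$, the $i$th of which is within $C\eta R\kappa(x)$ of $a_{x_i}$ in norm. In trace norm, therefore, $\|\tilde A-A_x\|_1\le C\kappa(x)$, and $\|\tilde A\|_1,\|A\|_1\le CR$. Lemma \ref{lem:spec} gives $\|\tilde A-A\|+|\tr\tilde A-\tr A|\lesssim h(x)$. For $k\ge2$, telescoping gives $|\tr\tilde A^k-\tr A^k|\le k(CR)^{k-1}\|\tilde A-A\|$. Hence
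\[
\big|\log\det(I-\eta\tilde A)-\log\det(I-\eta A)\big|\le\sum_{k\ge1}\frac{\eta^k}k\big|\tr\tilde A^k-\tr A^k\big|\lesssim\eta h(x),
\]
which proves (c).

(d) The map $\Theta_\xi$ applies the diffeomorphism $\mathrm{id}+\xi$ to each particle. We have $|x-y|_\infty\le C\|\xi\|$, so $y\in\X_{3R}$ and $D(x,y)\le CR\|\xi\|$. The logarithm of the $\Pi$-Jacobian is at most $CNR\|\xi\|\le\log2$. Since $x'-x=E_y(\xi'-\xi)$ and $\|E_y-E_x\|\le CN^{-3}$, the bounds on $\dd\phi$ give
\[
\|\phi_{x'}-\phi_x+A_x(\xi'-\xi)\|\le CRN^{-3}\|\xi'-\xi\| .
\]
We conclude by Lemma \ref{lem:spec} and $h\ge1/N$.
\end{proof}

The next lemma is the central step: the factor $\det(I-\eta A)$ of Lemma \ref{lem:step}(c) does not appear in its conclusion. For a compact set $Z\subset\R^{dN}$, let $Z^\rho$ be its closed $\rho$-neighborhood in the metric $D$. This set is also compact.

\begin{lemma}\label{lem:block}
Let $Z_0\subset\X$ be compact, $\ell\ge1$, $\epsilon\ge1/N$, $a\in\R$ and $0<\rho\le N^{-3}$. Suppose that every $x\in Z_0$ satisfies $S_\ell(x)\ge a$ and $h(F^kx)\le\epsilon$ for $0\le k\le\ell$. Then
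\[
\Pi(Z_0)\le2\rho^{-2m_*}\exp\big(-\tfrac78a+45Lm_*^2\,\epsilon\,\eta\ell\big)\,\Pi\big((F^\ell Z_0)^\rho\big).
\]
\end{lemma}

\begin{proof}
Put $\omega=L\epsilon$ and $Z=F^\ell Z_0$. By Lemmas \ref{lem:conf} and \ref{lem:step}(c),
\[
\Pi(Z)\ge\det(I-\eta A)^\ell\exp\big(\tfrac78a-\omega\eta\ell\big)\Pi(Z_0).
\]
It therefore suffices to prove
\begin{equation}\label{eq:thin}
\Pi(Z)\le2\rho^{-2m_*}\exp\big(44m_*^2\omega\eta\ell\big)\det(I-\eta A)^\ell\,\Pi(Z^\rho).
\end{equation}

\emph{Step 1: a spectral gap.} At most $m_*$ eigenvalues exceed $1/N$. So one of the intervals $(10i\omega,10(i+1)\omega]$, $1\le i\le m_*+1$, contains no eigenvalue. Call it $(\beta,\beta+10\omega]$, and note that $10\omega\le\beta\le20m_*\omega$. Let $P$ be the spectral projection onto the eigenvalues above this interval, and let $m\le m_*$ be its rank. By Lemma \ref{lem:spec},
\[
\sum_{j>m}\lambda_j\le\sum_j\min(\lambda_j,\beta)\le N\beta\sum_j\min(\lambda_j,1/N)\le20m_*^2\omega .
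\]
Since $\log(1-t)\ge-2t$ on $[0,1/2]$, we get
\begin{equation}\label{eq:theta}
\vartheta:=\prod_{j\le m}(1-\eta\lambda_j)\le\exp\big(40m_*^2\omega\eta\big)\det(I-\eta A).
\end{equation}
If $m=0$, then $\vartheta=1$ and \eqref{eq:thin} follows from $Z\subset Z^\rho$. From now on $m\ge1$, so that $\eta(\beta+10\omega)\le\eta\lambda_1\le1/2$.

\emph{Step 2: a backward invariant cone.} Let $x,y\in\X$ satisfy $h(x),h(y)\le\epsilon$. In the notation of Lemma \ref{lem:step}(b), put
\[
u=\|P\delta\|,\qquad w=\|(I-P)\delta\|+r,
\]
and let $u',w'$ be the same quantities for $Fx,Fy$. Call the pair $(x,y)$ \emph{vertical} if $w\le u$. If it is not vertical, then $w>0$ and $D(x,y)\le2w$, so Lemma \ref{lem:step}(b) gives
\[
u'\le(1-\eta\beta-10\eta\omega)u+2\eta\omega w\le(1-\eta\beta-8\eta\omega)w<(1-\eta\beta-2\eta\omega)w\le w'.
\]
Thus $(x,y)$ is vertical whenever $(Fx,Fy)$ is. A vertical pair satisfies $D(x,y)\le2u\le4\|(I-\eta A)P\delta\|$, and hence
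\begin{equation}\label{eq:lip}
\|P\delta'\|\le(1+4\eta\omega)\|(I-\eta A)P\delta\|.
\end{equation}

\emph{Step 3: $Z$ is thin along vertical disks.} Let $\mathcal B$ be the closed ball of radius $\rho/L$ about $0$ in the $m$-dimensional space $P\HH$, and let $\mathrm{vol}$ be Lebesgue measure on that space. Fix $y\in\R^{dN}$ and set
\[
\Xi_y=\{\xi\in\mathcal B:\Theta_\xi y\in Z\}.
\]
For $\xi\in\Xi_y$, let $x^\xi$ be the unique point of $Z_0$ with $F^\ell x^\xi=\Theta_\xi y$. Put $U_k(\xi)=P\phi_{F^kx^\xi}$ for $0\le k\le\ell$.

Let $\xi,\xi'\in\Xi_y$. The vector $A(\xi'-\xi)$ lies in $P\HH$ and has norm at least $20\omega\|\xi'-\xi\|$. By Lemma \ref{lem:step}(d), the pair $(\Theta_\xi y,\Theta_{\xi'}y)$ has $u\ge19\omega\|\xi'-\xi\|$ and $w\le\omega\|\xi'-\xi\|$. This has two consequences. First, the map $U_\ell(\xi)\mapsto\xi$ is well defined and $N$-Lipschitz. Second, the pair is vertical, so by Step 2 all the pairs $(F^kx^\xi,F^kx^{\xi'})$ with $k\le\ell$ are vertical. By \eqref{eq:lip}, the map $(I-\eta A)U_k(\xi)\mapsto U_{k+1}(\xi)$ is then well defined and $(1+4\eta\omega)$-Lipschitz for each $k<\ell$.

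A $K$-Lipschitz map between subsets of $P\HH$ multiplies volume by at most $K^m$, while $I-\eta A$ multiplies it by $\vartheta$. So
\[
\mathrm{vol}(\Xi_y)\le N^m\,\mathrm{vol}(U_\ell(\Xi_y))\le N^m(1+4\eta\omega)^{m\ell}\vartheta^\ell\,\mathrm{vol}(U_0(\Xi_y)).
\]
The set $U_0(\Xi_y)$ lies in the ball of radius $L$, and $NL^2\le1/\rho$. Therefore
\begin{equation}\label{eq:slice}
\frac{\mathrm{vol}(\Xi_y)}{\mathrm{vol}(\mathcal B)}\le\Big(\frac{NL^2}{\rho}\Big)^m\exp(4m\omega\eta\ell)\,\vartheta^\ell\le\rho^{-2m_*}\exp(4m_*\omega\eta\ell)\,\vartheta^\ell .
\end{equation}

\emph{Step 4: averaging.} By Lemma \ref{lem:step}(d), each $\xi\in\mathcal B$ satisfies $\Pi(Z)\le2\Pi(\Theta_\xi^{-1}Z)$ and $\Theta_\xi^{-1}Z\subset Z^\rho$. Averaging over $\xi$ and using Fubini's theorem,
\[
\Pi(Z)\le2\int_{Z^\rho}\frac{\mathrm{vol}(\Xi_y)}{\mathrm{vol}(\mathcal B)}\,\Pi(\dd y).
\]
Together with \eqref{eq:slice} and \eqref{eq:theta}, this gives \eqref{eq:thin}.
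\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:DT}]
\emph{Step 1: blocks.} Set
\[
Q=12000L^2m_*^2,\qquad\tau=\frac{N}{QM^2}.
\]
Then $1/\tau\lesssim N^{2(p+q)-1}$ and $2\le\tau\le N$. Let $\ell_1=\lceil1/\eta\rceil$. Let $\ell_{j+1}=2\ell_j$ if $2\eta\ell_j\le\tau$, and $\ell_{j+1}=\ell_j$ otherwise. The durations $\tau_j=\eta\ell_j$ satisfy $1\le\tau_1\le2$, $\tau_j\le\tau$ and $\tau_{j+1}\le2\tau_j$. Put $n_0=0$ and $n_j=\ell_1+\dots+\ell_j$. Block $j$ consists of the steps $n_{j-1}\le k<n_j$. The first index $J$ with $n_J\ge n$ satisfies
\begin{equation}\label{eq:J}
J\le C(\log N+T/\tau).
\end{equation}
For $a\in\mathbb N_0^J$, write $|a|=\sum_ja_j$ and define the compact set
\[
\Omega_a=\big\{x\in\X_R:\ a_j\le S_{\ell_j}(F^{n_{j-1}}x)\le a_j+1\text{ for }1\le j\le J\big\}.
\]
These sets cover $\X_R$. Fix $a$ with $\Omega_a\neq\emptyset$, and put $b_0=M$ and $b_j=1+a_j/Q$ for $j\ge1$.

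\emph{Step 2: bounds along true trajectories.} Let $x\in\Omega_a$ and $h_k=h(F^kx)$. Since $h^2\le2M^2\kappa^2+2N^{-2}$, the choice of $\tau$ and Cauchy--Schwarz give
\begin{equation}\label{eq:hsum}
\eta\sum_{k\in\text{block }j}h_k^2\le\frac{2M^2(a_j+1)}N+\frac{2\tau}{N^2}\le\frac{4b_j}\tau,
\qquad
\eta\sum_{k\in\text{block }j}h_k\le2\sqrt{b_j}.
\end{equation}
For $j\ge2$, some step of block $j-1$ therefore has $h_k\le2\sqrt{b_{j-1}}/\tau_{j-1}\le4b_{j-1}/\tau_j$. By Lemma \ref{lem:step}(a) and \eqref{eq:hsum}, $h$ increases by at most $4L(b_{j-1}+b_j)/\tau$ from that step until step $n_j$. Hence
\begin{equation}\label{eq:hmax}
2h_k\le\epsilon_j:=\frac{16L(b_{j-1}+b_j)}{\tau_j}\qquad(n_{j-1}\le k\le n_j).
\end{equation}
This also holds for $j=1$, because $h\le2LM$ on $\X$ and $\tau_1\le2$.

\emph{Step 3: neighborhoods of true trajectories.} For $0\le j\le J$, define
\[
\rho_j=N^{-3}\exp\Big(-\sum_{i=j+1}^J\big(1+4L\sqrt{b_i}\big)\Big),\qquad W_j=(F^{n_j}\Omega_a)^{\rho_j}.
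\]
Since $F^{n_j}\Omega_a\subset\X_R$ and $N\rho_j\le1$, we have $W_j\subset\X$.

Let $y\in W_{j-1}$, and choose $x\in\Omega_a$ with $D(y,F^{n_{j-1}}x)\le\rho_{j-1}$. As long as $D(F^ky,F^{n_{j-1}+k}x)\le N^{-3}$, we have $h(F^ky)\le2h_{n_{j-1}+k}$. By Lemma \ref{lem:step}(b), the next step then multiplies this distance by at most $\exp(2L\eta h_{n_{j-1}+k})$. Induction and \eqref{eq:hsum} give
\[
D(F^ky,F^{n_{j-1}+k}x)\le\rho_{j-1}\exp\big(4L\sqrt{b_j}\big)\le\rho_j/2\qquad(0\le k\le\ell_j).
\]
We draw three conclusions. By \eqref{eq:hmax}, $h(F^ky)\le\epsilon_j$ for $0\le k\le\ell_j$. Next, $S_{\ell_j}(y)\ge a_j-N\tau_j\cdot2LN^{-3}\ge a_j-1$. Finally, $(F^{\ell_j}W_{j-1})^{\rho_0}\subset W_j$, because $\rho_0\le\rho_j/2$. Lemma \ref{lem:block} with $Z_0=W_{j-1}$ now gives
\[
\Pi(W_{j-1})\le\rho_0^{-2m_*}\exp\Big(2-\tfrac78a_j+720L^2m_*^2(b_{j-1}+b_j)\Big)\Pi(W_j).
\]

\emph{Step 4: summation.} Multiply these inequalities, and use $\Omega_a\subset W_0$ and $\Pi(W_J)\le1$. With all sums taken over $1\le j\le J$,
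\[
\log\Pi(\Omega_a)\le-\tfrac78|a|+2J+2m_*J\Big(3\log N+J+4L\sum_j\sqrt{b_j}\Big)+720L^2m_*^2\Big(M+2\sum_jb_j\Big).
\]
We have $8Lm_*J\sum_j\sqrt{b_j}\le4J^3+4L^2m_*^2\sum_jb_j$ and $\sum_jb_j=J+|a|/Q$. Since $1444L^2m_*^2\le Q/8$, Young's inequality applied to the remaining terms gives
\[
\log\Pi(\Omega_a)\le-\tfrac34|a|+C\Lambda,\qquad\Lambda=J^3+(Lm_*)^3+M^3+\log^3N .
\]
On $\Omega_a$ we have $S_n\le|a|+J$. Therefore
\[
\int_{\X_R}\exp(S_n/2)\,\dd\Pi\le\exp(C\Lambda+J/2)\sum_{a\in\mathbb N_0^J}\exp(-|a|/4)\le\exp(C\Lambda),
\]
with a larger $C$ in the last bound. By \eqref{eq:J}, $\Lambda\lesssim N^{3(p+q)}+N^{6(p+q)}(T/N)^3$. As $p+q<\gamma$, we have $C\Lambda\le\mathcal E(T)$ for $N\ge N_0$, uniformly in $T$ and $\eta$. This proves \eqref{eq:exp}.

\emph{Step 5: expectations.} The variational formula for relative entropy gives $\E[f(x(0))]\le\Hent_N+\log\Pi(e^f)$ for bounded measurable $f$. With $f=\frac12S_n\mathbf 1_{\X_R}$, we obtain
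\begin{equation}\label{eq:DV}
\E\big[(S_n\mathbf 1_{\X_R})(x(0))\big]\le2\Hent_N+2\mathcal E(T)+2 .
\end{equation}
If $x(0)\notin\X_R$, Lemma \ref{lem:conf} gives $\kappa(x(k))\le C|x(0)|_\infty$ for all $k$. By Assumption \ref{ass}(c),
\begin{equation}\label{eq:tail}
\E\Big[\big(1+\sup_k\kappa(x(k))^2\big)\mathbf 1_{\{x(0)\notin\X_R\}}\Big]\le C\sum_i\E\big[|x_i(0)|^2\mathbf 1_{\{|x_i(0)|>R\}}\big]\le CNe^{-cR}\le N^{-4}.
\end{equation}
Since $\mathcal E(T)\ge\max(N^{3\gamma},T/N)$, the last two displays bound the left side of \eqref{eq:DTmain} by $(2\Hent_N+3\mathcal E(T))/(NT)$, which equals its right side.
\end{proof}

\subsection{Proof of Proposition \ref{prop:last}}\label{app:last}

Let $x\in\X_R$ and $Y=\eta\sum_{k<n}h(F^kx)^2$, so that $Y\le2M^2S_n(x)/N+2T/N^2$. Some $k<n$ has $h(F^kx)\le\sqrt{Y/T}$. By Lemma \ref{lem:step}(a),
\[
h(F^nx)\le\sqrt{Y/T}+LY\le1/T+2LY .
\]
Since $\kappa\le h/M$ and $M\ge1$, it follows that
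\[
\kappa(F^nx)\le\frac1T+\frac{4LM\,S_n(x)}N+\frac{4LT}{N^2}.
\]
Take expectations using \eqref{eq:DV} and \eqref{eq:tail}, and note that $\mathcal E(T)\le9N^{3\gamma}$ and $LM\le N^\gamma$. This proves the discrete-time bound. The continuous-time bound follows by letting $\eta\to0$, as in the proof of Theorem \ref{thm:CT}. \qed

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}

Write $B(z,r)$ for the ball of radius $r$ about $z$. The continuous function $z\mapsto\pi(B(z,2/R))$ is at least $cR^{-d}$ at $z=0$, and at most $Ce^{-cR^2}$ when $|z|=R$. So it equals $1/(2N)$ at some $z_0\in B_R$. On $B(z_0,2/R)$ we have $|\nabla V|\le CR$, so $\pi$ varies there by a bounded factor. Hence $\pi(B(z_0,1/(2R)))\ge c/N$.

Let $x\in\X_{2R}$. We choose a smooth bump function $0\le g\le1$ with $\|g\|_{H^{s-1}}\lesssim1$ as follows. If some particle lies in $B(z_0,1/R)$, let $g$ equal $1$ on that ball and vanish outside $B(z_0,2/R)$. Then $\mu_x(g)-\pi(g)\ge1/(2N)$. Otherwise, let $g$ equal $1$ on $B(z_0,1/(2R))$ and vanish outside $B(z_0,1/R)$. Then $\pi(g)-\mu_x(g)\ge c/N$. In both cases, Lemma \ref{lem:stein}(a) gives
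\[
c/N\le|\mu_x(g)-\pi(g)|=|\langle\phi_x,\zeta\rangle|\lesssim\kappa(x).
\]
Finally, $x(0)\in\X_R$ with probability at least $1-N^{-4}$ by \eqref{eq:tail}, and both dynamics preserve $\X_R$. \qed

\end{document}
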